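\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{The Cost of Avoiding Overflow in\\ Quantum Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum federated learning, $K$ clients can hide their gradients behind masks measured from GHZ states. The masks live modulo an integer, which must exceed the total if the sum is not to overflow. This costs every client $\log K$ extra bits per coordinate. We ask how much of this cost is unavoidable. For inputs in $\{0,\dots,B\}$, with $B$ polynomial in $K$, and privacy error $\epsilon\le1/4$ in trace distance, we show that the optimal one-round cost per client is
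$\log(B\min\{K,\sqrt K/\epsilon\})\pm O(\log\log K)$
bits, or half as many qubits. Thus a constant privacy error saves half of the overflow bits and no more, while an error below $K^{-1/2}$ saves essentially none. First, we give a simple protocol that attains this cost. Next, we prove the lower bound for arbitrary shared entanglement, quantum replies, any server measurement and constant decoding error. It holds per coordinate for gradients of any dimension. The main tool is a martingale inequality in a weighted Schatten quasi-norm. Finally, we apply the results to one-bit gradients.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains a model from gradients that are computed by many clients \cite{mcmahan}. A single gradient can reveal much about its owner, so the server should learn only the sum. Secure aggregation achieves this with random masks that cancel modulo an integer \cite{bonawitz}. However, training needs the sum over the integers, and the modulus must therefore grow with the number $K$ of clients. When gradients are quantized to a few bits, the bits reserved against overflow make up most of each message.

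Quantum networks can supply the masks, since Fourier measurements of a GHZ state have outcomes that sum to zero \cite{hayashi}. Yu, Gao and Lin \cite{yu} used this in a quantum federated learning framework. To handle overflow, they run the protocol with several small coprime moduli and apply the Chinese remainder theorem. Each particle is then small, but the product of the dimensions still exceeds the total. Entanglement is also known to halve the length of the replies for modular sums \cite{kawachi,nishimura}. It is natural to ask whether other states or other encodings could remove the overflow bits altogether.

The existing lower bounds do not answer this. Information-theoretic studies of secure summation, with or without leakage, work in a finite field, where nothing overflows \cite{zhao,chou}. For histograms, Chen et al.\ \cite{chen} showed that perfect classical security forces a client to send about as many bits as the aggregate contains. One-round protocols are also studied as private simultaneous messages, or decomposable randomized encodings \cite{fkn,ball}. In that setting, Holmgren and Wu \cite{holmgren} recently proved superlinear bounds for non-periodic symmetric Boolean functions. Their statistical version requires an error below a threshold that depends on the alphabet. An $\Omega(K\log K)$ bound for majority is quoted in \cite{psm}. These bounds are classical, and they concern protocols that must hide the sum. To our knowledge, no bound growing with $K$ was known for the sum itself at constant privacy error, even without entanglement.

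In this paper, we determine the cost of the integer sum up to an additive $O(\log\log K)$, for every privacy error up to $1/4$. The upper bound uses correlated integer noise, a familiar idea in private averaging \cite{sabater,pathegama}, shaped by the sine window of phase estimation \cite{berry}. The main contribution is the matching lower bound. It must cope with protocols that leak everything with probability $\epsilon$, for which a bound on mutual information is useless. We discount such events with a sandwiched R\'enyi quantity \cite{muller,wilde} of order slightly below one. The resulting martingale inequality is in the spirit of Burkholder's weak-type estimates \cite{burkholder} and their noncommutative versions \cite{randri}. We prove the form that we need directly.

The model is reviewed in Sec.~\ref{sec:2}, and the protocol is given in Sec.~\ref{sec:3}. Sec.~\ref{sec:4} analyzes it and proves the lower bound. Sec.~\ref{sec:5} treats one-bit gradients, and Sec.~\ref{sec:6} concludes. Three lemmas are proved in the appendices.

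\section{Review of One-Round Aggregation}\label{sec:2}
All registers are finite-dimensional, and logarithms have base two.

\textit{A) Inputs.} Client ${\rm Bob}_k$ $(k=1,\dots,K)$ holds a quantized gradient $\mu_k\in\{0,\dots,B\}^D$. The server Alice wants $s=\sum_k\mu_k\in\mathbb Z^D$. We write $\mu=(\mu_1,\dots,\mu_K)$.

\textit{B) The GHZ protocol of \cite{yu}.} Take coprime moduli $d_1,d_2,\dots$ with product $S>KB$. For each coordinate and each $d_i$, the $K+1$ parties measure a $d_i$-level GHZ state in the Fourier basis. Their outcomes are uniform subject to having sum zero modulo $d_i$. Each client sends his input plus his outcome, modulo $d_i$. Alice obtains $s$ modulo every $d_i$, hence $s$, and nothing else. With $S=KB+1$, each client receives $D\log S$ qubits and returns $D\log S$ bits. We leave out the decoy states, which only test the channel.

\textit{C) General protocols.} The parties share a state on $Q_0Q_1\cdots Q_K$, prepared as prescribed and independently of the inputs. It may include shared randomness. Alice holds $Q_0$. Client ${\rm Bob}_k$ applies a channel depending on $\mu_k$ to his \emph{particle} $Q_k$, and sends the \emph{reply} $M_k$, of dimension $r_k$. Alice's \emph{view} is the resulting state $\rho_\mu$ on $Q_0M_1\cdots M_K$.

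Let $\Tr_k$ denote the partial trace over $M_k$. Since channels preserve the trace,
\begin{equation}\label{eq:ns}
\Tr_k\rho_\mu\ \text{ does not depend on }\mu_k .
\end{equation}

\textit{D) Correctness and privacy.} A protocol is \emph{$\delta$-correct} if some measurement $\{E_s\}$ satisfies $\Tr E_s\rho_\mu\ge1-\delta$ for every $\mu$ with sum $s$. It is \emph{$\epsilon$-private} if there are states $\sigma_s$ such that
\begin{equation}\label{eq:priv}
\tfrac12\|\rho_\mu-\sigma_s\|_1\le\epsilon
\end{equation}
for every $\mu$ with sum $s$. Our lower bound needs privacy only against Alice acting alone. Throughout,
\begin{equation}
W=B\min\{K,\sqrt K/\epsilon\},
\end{equation}
with $W=KB$ when $\epsilon=0$.

\section{Aggregation with Fewer Overflow Bits}\label{sec:3}
Let $0<\epsilon\le1$ and $N=\lceil\pi B\sqrt{KD}/\epsilon\rceil$. Define a unit vector $f\in\ell_2(\mathbb Z)$ by
\begin{equation}
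f(o)=\sqrt{2/N}\,\sin(\pi o/N),\qquad 1\le o\le N-1,
\end{equation}
and $f(o)=0$ elsewhere. The following steps are run independently for each coordinate $i=1,\dots,D$.

$(A1)$ \textit{Distribution.} The parties share the state
\begin{equation}
\sum_{o_1,\dots,o_K}\ \prod_{k=1}^K f(o_k)\ \ket{o_1+\dots+o_K}_{Q_0}\ket{o_1}_{Q_1}\cdots\ket{o_K}_{Q_K}.
\end{equation}

$(A2)$ \textit{Encoding.} ${\rm Bob}_k$ measures $Q_k$ in the computational basis and obtains $o_k$. He sends the integer $y_k=\mu_k^i+o_k$, which takes one of $N+B-1$ values.

$(A3)$ \textit{Decoding.} Alice measures $Q_0$ and subtracts the outcome from $\sum_ky_k$.

If replies may be quantum, each client also shares a maximally entangled pair with Alice. He then sends $y_k$ by dense coding \cite{bennett}, in dimension $\lceil\sqrt{N+B-1}\,\rceil$.

\section{Analysis}\label{sec:4}
\subsection{Cost and security of the protocol}
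\begin{theorem}\label{th:up}
For all $K,B,D\ge1$ and $0\le\epsilon\le1$, there is a $0$-correct, $\epsilon$-private protocol with classical replies in which every client's particle and reply have dimension at most $q^D$, where
\[
q=5B\min\{K,\sqrt{KD}/\epsilon\}.
\]
With quantum replies, reply dimension $\lceil\sqrt q\,\rceil^D$ suffices.
\end{theorem}

\begin{proof}
If the minimum is $K$, use the GHZ protocol with $S=KB+1$. Otherwise use Sec.~\ref{sec:3}. Then $N+B-1\le q$, and decoding is exact.

We have $\sum_of(o)f(o+1)=\cos(\pi/N)$. Hence a unit shift moves $f$ by at most $\pi/N$ in norm, and a shift by at most $B$ moves it by at most $\pi B/N$. The inner product of $f$ with such a shift is therefore at least $1-\pi^2B^2/(2N^2)$.

For any two inputs, the laws of the $KD$ transmitted integers are product distributions. Their Bhattacharyya coefficient is at least
\[
1-KD\pi^2B^2/(2N^2)\ge1-\epsilon^2/2,
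\]
so their total variation distance is at most $\epsilon$. After the clients measure, $Q_0$ holds $\sum_ky_k-s^i$ for coordinate $i$. Thus the view is a function of the replies and $s$. We may take for $\sigma_s$ the view of any fixed input with sum $s$.

Dense coding only encodes the classical replies isometrically, so it preserves correctness and privacy.
\end{proof}

The protocol also tolerates collusion. Once the honest clients have measured, the state of all other particles depends only on the sum of their outcomes. That sum is determined by their replies and the sum of their inputs, so the same estimate applies.

\subsection{Lower bound for all protocols}
One parameter covers both replies and particles. The \emph{width} $w_k$ of ${\rm Bob}_k$ is the least trace of an operator $\Lambda\ge0$ on $M_k$ such that
\begin{equation}\label{eq:width}
\rho_\mu\le(\Tr_k\rho_\mu)\otimes\Lambda\quad\text{for all $\mu$ with $\mu_k=0$.}
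\end{equation}

\begin{lemma}\label{lem:width}
\textup{(a)} Always $w_k\le r_k^2$. If the reply is classical, then $w_k\le\min\{r_k,\dim Q_k\}$.

\textup{(b)} In a $\delta$-correct protocol there are projectors $T_s$, acting on the view without $M_k$, such that $\sum_sT_s\le2^{10}w_kI$ and
\[
\Tr(T_s\Tr_k\rho_\mu)\ge1-\delta-\tfrac1{16}
\]
for every $\mu$ with $\mu_k=0$ and sum $s$.
\end{lemma}

The proof is in Appendix~\ref{app:A}. Part (b) says that Alice can narrow the sum down to $O(w_k)$ candidates without the $k$th reply. Our main result is the following.

\begin{theorem}\label{th:low}
For every $c\ge1$ there are constants $C_0,K_0$ with the following property. Let $K\ge K_0$, $1\le B\le K^c$, $D\ge1$ and $0\le\epsilon,\delta\le1/4$. In any $\delta$-correct, $\epsilon$-private protocol, fewer than $K/\log K$ clients satisfy both $r_k\le(KB)^{cD}$ and
\[
\log w_k<D\,(\log W-2\log\log K-C_0).
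\]
\end{theorem}

\begin{corollary}\label{cor}
Under these assumptions, there is a quantity
\[
\ell=D\,(\log W-2\log\log K-O(1))
\]
such that, on average over the clients:
\begin{enumerate}
\item classical replies have at least $\ell$ bits;
\item quantum replies have at least $\ell/2$ qubits;
\item if all replies are classical and have at most $cD\log(KB)$ bits, the particles have at least $\ell$ qubits.
\end{enumerate}
\end{corollary}

\begin{proof}
A reply with $r_k>(KB)^{cD}$ is already longer than $D\log W$. For the other clients, combine Theorem~\ref{th:low} with Lemma~\ref{lem:width}(a). The exceptional clients lower the average by at most $D\log W/\log K=O(D)$.
\end{proof}

For $D=1$, all three bounds match Theorem~\ref{th:up} up to $O(\log\log K)$.

The idea of the proof is as follows. By \eqref{eq:ns} and \eqref{eq:priv}, the view without $M_k$ changes by $O(\epsilon)$ when the sum moves by $B$. This alone suggests a width of order $B/\epsilon$. To gain the factor $\sqrt K$, we show that the privacy error is shared among the clients, so that a typical one accounts for only about $\epsilon/\sqrt K$. In trace norm this is false, because one event of probability $\epsilon$ may expose all clients together. It becomes true after we remove a subspace on which the ideal states have little weight.

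Fix $0<\beta\le1$ and put $\alpha=1/(1+\beta)$. For a full-rank state $\tau$ and an operator $X\ge0$, define
\begin{equation}
\Phi_\tau(X)=\Big(\Tr\big(\tau^{\beta/2}X\tau^{\beta/2}\big)^\alpha\Big)^{1/\alpha}.
\end{equation}
This is homogeneous of degree one in $X$. For small $\beta$ it loses little under averaging and partial traces, as the next lemma shows.

\begin{lemma}\label{lem:phi}
For positive semidefinite $X,X_1,\dots,X_J$:

\textup{(a)} $\Phi_\tau(X)\le\Tr X$.

\textup{(b)} $\Phi_\tau(\sum_jX_j)\le J^\beta\sum_j\Phi_\tau(X_j)$.

\textup{(c)} If $\tau_k$ is a full-rank state with $\tau_k\otimes I/r_k\le m\tau$, then $\Phi_{\tau_k}(\Tr_kX)\le(mr_k^2)^\beta\,\Phi_\tau(X)$.

\textup{(d)} For $0<\xi<1$, there is a projector $\Pi$ with $\Tr(I-\Pi)\tau\le\xi$ and $\Tr\Pi X\le\xi^{-\beta}\Phi_\tau(X)$.
\end{lemma}

Unlike the trace, $\Phi_\tau$ also forces a typical martingale increment to be small.

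\begin{lemma}\label{lem:mart}
Let $P_0,\dots,P_n$ be a martingale of positive semidefinite operators on a finite probability space, with $\Tr P_t\le\epsilon$ always. There are operators $R_t\ge0$, determined at time $t$, such that $\pm(P_t-P_{t-1})\le R_t$ and
\[
\frac1n\sum_{t=1}^n\E\,\Phi_\tau(R_t)\le\frac{6\epsilon}{\sqrt{\beta n}} .
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:B} and~\ref{app:C}.

\subsection{Proof of Theorem \ref{th:low}}
Let $m=\lceil K/\log K\rceil$ and $r=(KB)^{cD}$. Suppose that clients $1,\dots,m$ all have $r_k\le r$ and $w_k\le w$. It suffices to show that
\begin{equation}\label{eq:goal}
\log w\ge D\,(\log W-2\log\log K-O(1)).
\end{equation}
Implied constants depend only on $c$. We take $K$ large, so that $m\le K/4$.

$(B1)$ \textit{Choose the parameters and inputs.} Put
\begin{align}
J&=D(KB)^D(B+1)^D,&1/\beta&=\log(2^{11}Jmr^2),\\
\eta&=\frac{48\epsilon}{\sqrt{\beta mD}},&h&=\lfloor(B+1)/2\rfloor .
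\end{align}
Since $1/\beta=O(D\log K)$, we have $\eta=O(\epsilon\log K/\sqrt K)$. Let
\begin{equation}
L=\Big\lfloor\min\Big\{\frac K2,\ \frac1{6\eta\log(KB)}\Big\}\Big\rfloor,\qquad b=Lh,
\end{equation}
where the second entry is infinite if $\eta=0$. For large $K$ we have $L\ge1$, and
\begin{equation}\label{eq:b}
\Omega(W/\log^2K)\le b\le KB/2 .
\end{equation}
We consider sums in the box
\[
\mathcal S=\{mB,\dots,mB+b-1\}^D .
\]
Below, $\E_s$ is the uniform average over $\mathcal S$, and $\E_i$ is the uniform average over the $D$ coordinates.

Give the first $m$ clients independent uniform inputs $z=(z_1,\dots,z_m)$. For $s\in\mathcal S$, every coordinate of $s-\sum_kz_k$ lies in $[0,(K-m)B]$. Give the remaining clients inputs with this sum, by a fixed rule that depends only on $s-\sum_kz_k$. Call the resulting view $\rho_s(z)$. The total input is $s$ for every $z$.

For $k\le m$, let $\pi_k$ be the maximally mixed state on the view without $M_k$. Define the full-rank states
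\begin{equation}\label{eq:tau}
\tau_k=\tfrac12\,\E_s\Tr_k\sigma_s+\tfrac12\pi_k,\qquad
\tau=\frac1m\sum_{k=1}^m\tau_k\otimes\frac{I}{r_k}.
\end{equation}

$(B2)$ \textit{Find a client with small increments.} Fix $s$, and reveal the $mD$ entries $z_k^i$ in lexicographic order of $(k,i)$. Let $\Delta_{s,k,i}$ be the change in the conditional expectation of $\rho_s(z)$ when $z_k^i$ is revealed.

Split $\rho_s(z)-\sigma_s$ into its positive and negative parts. By \eqref{eq:priv}, each has trace at most $\epsilon$. Apply Lemma~\ref{lem:mart} to the conditional expectations of each part, and add the two dominating operators. By Lemma~\ref{lem:phi}(b), we obtain $R_{s,k,i}\ge\pm\Delta_{s,k,i}$, depending only on $z_1,\dots,z_k$, with
\[
\frac1{mD}\sum_{k,i}\E_z\,\Phi_\tau(R_{s,k,i})\le\frac{24\epsilon}{\sqrt{\beta mD}}=\frac\eta2 .
\]
Now average over $s$. There are a client $k\le m$ and values of $z_1,\dots,z_{k-1}$ for which
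\[
\E_{s,i,z_k}\Phi_\tau(R_{s,k,i})\le\eta/2 .
\]
We fix this client and these values from now on.

The operator $R=\E_{s,i,z_k}\Tr_kR_{s,k,i}$ is a uniform average of at most $J$ terms. Lemma~\ref{lem:phi}(b) and (c) give $\Phi_{\tau_k}(R)\le(Jmr^2)^\beta\eta/2$. Apply part (d) with $\xi=2^{-11}$, and note that $(2^{11}Jmr^2)^\beta=2$. By \eqref{eq:tau}, we get a projector $\Pi$ with
\begin{equation}\label{eq:Pi}
\Tr\Pi R\le\eta,\qquad\E_s\Tr\big[(I-\Pi)\Tr_k\sigma_s\big]\le2^{-10}.
\end{equation}

$(B3)$ \textit{Move the sum along a line.} Averaging over the inputs that are not fixed, define
\[
\omega_s=\Tr_k\E[\rho_s(z)],\qquad
\omega_{s,i,a}=\Tr_k\E[\rho_s(z)\mid z_k^i=a].
\]
The entries of $z$ are independent, so
\[
\omega_{s,i,a}-\omega_s=\Tr_k\E[\Delta_{s,k,i}\mid z_k^i=a].
\]
Put $e(s,i)=\E_a\|\Pi(\omega_{s,i,a}-\omega_s)\Pi\|_1$, with $a$ uniform in $\{0,\dots,B\}$. If $-Y\le X\le Y$, then $\|X\|_1\le\Tr Y$. Hence \eqref{eq:Pi} gives
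\begin{equation}\label{eq:e}
\E_{s,i}\,e(s,i)\le\eta .
\end{equation}

Let $s'\in\mathcal S$ be obtained by raising the $i$th coordinate of $s$ by $t$, where $1\le t\le h$. Raising $z_k^i$ by $t$ as well leaves the inputs of all other clients unchanged. By \eqref{eq:ns},
\[
\omega_{s',i,a+t}=\omega_{s,i,a}\qquad(0\le a\le B-t).
\]
At least half of all values of $a$ lie in this range. Averaging the triangle inequality over them yields
\begin{equation}\label{eq:step}
\|\Pi(\omega_s-\omega_{s'})\Pi\|_1\le2e(s,i)+2e(s',i).
\end{equation}

Next let $s,s'\in\mathcal S$ be any two points that differ only in coordinate $i$. Walk from $s$ to $s'$ in steps of length $h$, allowing the last step to be shorter. Every point visited before $s'$ belongs to the set $\mathcal C(s)$ of the $L$ points of this line in $\mathcal S$ that are congruent to $s$ modulo $h$. By \eqref{eq:step},
\begin{equation}\label{eq:walk}
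\|\Pi(\omega_s-\omega_{s'})\Pi\|_1\le4\sum_{u\in\mathcal C(s)}e(u,i)+2e(s',i).
\end{equation}

To normalize, add an orthogonal flag $\ket\bot$ and set
\[
\theta_s=\Pi\omega_s\Pi+\Tr[(I-\Pi)\omega_s]\,\proj\bot .
\]
Then $\frac12\|\theta_s-\theta_{s'}\|_1\le\|\Pi(\omega_s-\omega_{s'})\Pi\|_1$. Let $p_i$ be the mean of $\frac12\|\theta_s-\theta_{s'}\|_1$ when $s$ is uniform and $s'$ is obtained by resampling its $i$th coordinate. From \eqref{eq:e} and \eqref{eq:walk},
\begin{equation}\label{eq:p}
\E_i\,p_i\le(4L+2)\eta\le6L\eta\le1/\log(KB).
\end{equation}

$(B4)$ \textit{The states $\theta_s$ reveal little about $s$.} Consider the state $\E_s\proj s\otimes\theta_s$ on registers $UY$, where $U=U_1\cdots U_D$ holds $s$.

We use the continuity bound of \cite[Lemma 2]{winter}. It states that if two states on $AA'$ are within trace distance $p\le1$, their conditional entropies $H(A|A')$ differ by at most
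\[
2p\log\dim A+(1+p)h_2\Big(\frac p{1+p}\Big)\le2p\log\dim A+2,
\]
where $h_2$ is the binary entropy.

Replacing $U_i$ by an independent uniform copy moves our state by at most $p_i$ in trace distance. It also makes $H(U_i|U_{-i}Y)$ equal to $\log b$, where $U_{-i}$ denotes the other coordinates. Thus $I(U_i;Y|U_{-i})\le2p_i\log b+2$. Since the $U_i$ are independent, the chain rule and \eqref{eq:p} give
\begin{equation}\label{eq:Iup}
I(U;Y)\le\sum_{i=1}^DI(U_i;Y|U_{-i})\le4D .
\end{equation}

$(B5)$ \textit{A small width makes them reveal much.} Take the projectors $T_s$ of Lemma~\ref{lem:width}(b). Every $s\in\mathcal S$ is the sum of some input with $\mu_k=0$. By \eqref{eq:priv},
\[
\Tr(T_s\Tr_k\sigma_s)\ge1-\delta-\epsilon-\tfrac1{16}.
\]
For any state $\nu$, the triangle inequality gives
\[
\|T_s\Pi\nu^{1/2}\|_2\ge\|T_s\nu^{1/2}\|_2-\|(I-\Pi)\nu^{1/2}\|_2 ,
\]
and therefore
\[
\Tr(\Pi T_s\Pi\,\nu)\ge\Tr T_s\nu-2\sqrt{\Tr(I-\Pi)\nu}.
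\]
Use this with $\nu=\Tr_k\sigma_s$, and average over $s$. By \eqref{eq:Pi} and Jensen's inequality, the last term costs at most $1/16$. Moreover, $\omega_s$ is within trace distance $\epsilon$ of $\Tr_k\sigma_s$. Hence
\begin{equation}
p_{\rm yes}:=\E_s\Tr(\Pi T_s\Pi\,\theta_s)\ge1-\delta-2\epsilon-\tfrac18\ge\tfrac18 .
\end{equation}
On the other hand, for independent uniform $s$ and $s'$,
\begin{equation}
p_{\rm no}:=\E_{s,s'}\Tr(\Pi T_s\Pi\,\theta_{s'})\le2^{10}w/b^D .
\end{equation}
These are the acceptance probabilities of the test $\sum_s\proj s\otimes\Pi T_s\Pi$ on the state of $UY$ and on the product of its marginals. Monotonicity of relative entropy gives
\[
I(U;Y)\ge p_{\rm yes}\log\frac1{p_{\rm no}}-1\ge\frac18\log\frac{b^D}{2^{10}w}-1 .
\]
Comparing with \eqref{eq:Iup}, we get $\log w\ge D\log b-32D-18$. With \eqref{eq:b}, this proves \eqref{eq:goal}. \hfill$\square$

\section{Application: Aggregating One-Bit Gradients}\label{sec:5}
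Suppose that each client reports only the sign of each gradient coordinate \cite{bernstein}, and that Alice wants the counts. Then $B=1$. Without privacy, one bit per coordinate suffices. With privacy, the GHZ protocol uses $\log(K+1)$ bits. Theorem~\ref{th:up} and Corollary~\ref{cor} give the following optimal costs per client and coordinate, in units of $(1+o(1))\log K$.

\begin{center}
\begin{tabular}{llcc}
\hline
Privacy error & Dimension $D$ & Bits & Qubits\\
\hline
constant in $(0,\frac14]$ & $K^{o(1)}$ & $1/2$ & $1/4$\\
$K^{-a}$, $0<a<\frac12$ & $K^{o(1)}$ & $1/2+a$ & $1/4+a/2$\\
at most $K^{-1/2}$ & any & $1$ & $1/2$\\
\hline
\end{tabular}
\end{center}

By the last row, at cryptographic privacy levels the modulus of \cite{yu} is optimal to leading order. Neither a different entangled state nor a joint encoding of many coordinates can shorten the classical replies by a constant factor.

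For a numerical example, take $K=2^{20}$, $D=1$ and $\epsilon=1/16$. Then $N=51472$, so the protocol of Sec.~\ref{sec:3} sends $16$ bits or $8$ qubits, where the GHZ protocol sends $21$ bits. The constants in the lower bound are not optimized, and it does not certify optimality at this size.

Training often tolerates a small error in the sum, but this does not remove the overhead. Suppose that Alice only needs every coordinate to within an integer $\Gamma$, with probability $1-\delta$. Replace $E_s$ by the sum of her measurement operators for all outputs within $\Gamma$ of $s$. The new operators lie between $0$ and $I$, and they sum to at most $(2\Gamma+1)^DI$. The proof of Lemma~\ref{lem:width}(b) then applies with $w_k(2\Gamma+1)^D$ in place of $w_k$. So Theorem~\ref{th:low} loses only $D\log(2\Gamma+1)$. At constant $\epsilon$, the cost remains $\Omega(\log K)$ per coordinate whenever $\Gamma\le K^{a}$ for a fixed $a<1/2$.

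\section{Conclusions}\label{sec:6}
We determined the cost of protecting a one-round secure sum against overflow. For scalar inputs, it is $\log\min\{K,\sqrt K/\epsilon\}$ bits per client beyond the input itself, up to $O(\log\log K)$. Shared entanglement does not lower the leading term when replies are classical, and quantum replies save exactly a factor of two in the leading term of the total length.

The lower bound holds per coordinate in every dimension $D$. It matches the upper bound to leading order when $D=K^{o(1)}$ or $\epsilon\le K^{-1/2}$. Outside these regimes a gap remains, since the protocol has $\sqrt{KD}/\epsilon$ where the lower bound has $\sqrt K/\epsilon$. Closing this gap and removing the $\log\log K$ term are left open. Our bound does not cover protocols with several rounds.

\appendices
\section{Width and Decoding without One Reply}\label{app:A}
We prove Lemma~\ref{lem:width}. The $r_k^2$ generalized Pauli operators $V$ on $M_k$ satisfy
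\begin{equation}\label{eq:twirl}
r_k^{-2}\sum_VVXV^\dagger=(\Tr_kX)\otimes I/r_k .
\end{equation}

(a) Keeping only the term $V=I$ in \eqref{eq:twirl} shows that $\Lambda=r_kI$ satisfies \eqref{eq:width}. For a classical reply, write $\rho_\mu=\sum_y\rho_{\mu,y}\otimes\proj y$. Each $\rho_{\mu,y}$ is at most $\Tr_k\rho_\mu$, so $\Lambda=I$ works.

Now let $\{G_y\}$ be the measurement of $Q_k$ that produces the classical reply on input $0$. Since $G_y\le(\Tr G_y)I$, we have $\rho_{\mu,y}\le(\Tr G_y)\Tr_k\rho_\mu$ when $\mu_k=0$. Thus $\Lambda=\sum_y(\Tr G_y)\proj y$ works, and its trace is $\dim Q_k$.

(b) Take $\Lambda$ with trace $w_k$, and let $F_s=\Tr_k(\Lambda^{1/2}E_s\Lambda^{1/2})$. Then $F_s\ge0$ and $\sum_sF_s\le w_kI$. Let $T_s$ project onto the eigenvalues of $F_s$ that are at least $2^{-10}$. Since $T_s\le2^{10}F_s$, the first claim follows.

Let $\mu_k=0$, let the sum be $s$, and write $\rho=\rho_\mu$ and $T'=I-T_s$. By \eqref{eq:width},
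\[
\Tr(E_sT'\rho T')\le\Tr\big(F_sT'(\Tr_k\rho)T'\big)\le2^{-10}.
\]
Consequently,
\begin{align*}
\sqrt{1-\delta}&\le\|E_s^{1/2}T_s\rho^{1/2}\|_2+\|E_s^{1/2}T'\rho^{1/2}\|_2\\
&\le\sqrt{\Tr(T_s\Tr_k\rho)}+2^{-5}.
\end{align*}
Rearranging and squaring gives the second claim.

\section{Properties of the Weighted Quasi-Norm}\label{app:B}
We prove Lemma~\ref{lem:phi}. Note that $1-\alpha=\alpha\beta$ and $1/(2\alpha)=1/2+\beta/2$. We write $\|X\|_p=(\Tr|X|^p)^{1/p}$. H\"older's inequality, Rotfel'd's inequality and the operator monotonicity of $t^\beta$ can be found in \cite{bhatia}.

(a) By H\"older's inequality,
\[
\Phi_\tau(X)=\|X^{1/2}\tau^{\beta/2}\|_{2\alpha}^2\le\|X^{1/2}\|_2^2\,\|\tau^{\beta/2}\|_{2/\beta}^2=\Tr X .
\]

(b) Rotfel'd's inequality says that $\Tr(X+Y)^\alpha\le\Tr X^\alpha+\Tr Y^\alpha$ for $X,Y\ge0$. Hence
\[
\Phi_\tau\Big(\sum_jX_j\Big)^\alpha\le\sum_j\Phi_\tau(X_j)^\alpha\le J^{1-\alpha}\Big(\sum_j\Phi_\tau(X_j)\Big)^\alpha .
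\]

(c) Put $\tau'=\tau_k\otimes I/r_k$. We have $\Phi_\tau(X)=\|X^{1/2}\tau^\beta X^{1/2}\|_\alpha$ and $\tau'^\beta\le m^\beta\tau^\beta$. Therefore $\Phi_{\tau'}(X)\le m^\beta\Phi_\tau(X)$.

Direct substitution gives $\Phi_{\tau_k}(Y)=\Phi_{\tau'}(Y\otimes I/r_k)$. Also, $\Phi_{\tau'}$ is invariant under unitaries on $M_k$. Applying (b) to \eqref{eq:twirl} now gives $\Phi_{\tau_k}(\Tr_kX)\le r_k^{2\beta}\Phi_{\tau'}(X)$, as required.

(d) If $X=0$, take $\Pi=I$. Otherwise put $\phi=\Phi_\tau(X)$ and $\lambda=\phi\,\xi^{-1/\alpha}$. Let $\Pi$ project onto the nonpositive eigenspace of $X-\lambda\tau$. We use two published inequalities for $X,Y\ge0$ and $0<\alpha<1$:
\begin{align*}
\tfrac12\big(\Tr X+\Tr Y-\|X-Y\|_1\big)&\le\Tr X^\alpha Y^{1-\alpha},\\
\Tr(Y^\alpha X^\alpha Y^\alpha)&\le\Tr(YXY)^\alpha .
\end{align*}
The first is from \cite{audenaert}, and the second is the Araki--Lieb--Thirring inequality \cite{araki}. Use the first with $Y=\lambda\tau$ and the second with $Y=\tau^{\beta/2}$. They give
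\[
\Tr\Pi X+\lambda\Tr(I-\Pi)\tau\le\lambda^{1-\alpha}\phi^\alpha .
\]
The right side equals both $\lambda\xi$ and $\xi^{-\beta}\phi$, which proves both claims.

\section{The Martingale Inequality}\label{app:C}
We prove Lemma~\ref{lem:mart}. Put
\[
A_t=\tau^{\beta/2}P_t\tau^{\beta/2},\qquad X_t=A_t^{1/2}-A_{t-1}^{1/2}.
\]
Then $(A_t)$ is a martingale, and $\Tr A_t^\alpha\le\epsilon^\alpha$ by Lemma~\ref{lem:phi}(a).

(1) Since $\frac12\le\alpha<1$, the weighted arithmetic--geometric mean inequality gives $x^\alpha\le(2\alpha-1)x+2(1-\alpha)\sqrt x$ for $x\ge0$. Substituting $x=a/g$, we obtain for $a\ge0$ and $g>0$
\[
\alpha ag^{\alpha-1}+(1-\alpha)g^\alpha-a^\alpha\ge(1-\alpha)g^{\alpha-1}(\sqrt a-\sqrt g)^2 .
\]
Write $A=A_t$ and $G=A_{t-1}$. As $G$ is the conditional mean of $A\ge0$, the operator $A$ is supported in the support of $G$. We work on that support.

Apply the scalar inequality to each pair of eigenvalues of $A$ and $G$. Weight it by the squared overlap of the two eigenvectors, and sum. This gives
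\begin{multline*}
\alpha\Tr AG^{\alpha-1}+(1-\alpha)\Tr G^\alpha-\Tr A^\alpha\\
\ge(1-\alpha)\|X_tG^{(\alpha-1)/2}\|_2^2 .
\end{multline*}
The conditional mean of the left side is that of $\Tr G^\alpha-\Tr A^\alpha$. Summing over $t$ therefore yields
\begin{equation}\label{eq:tel}
\sum_t\E\,\|X_tA_{t-1}^{(\alpha-1)/2}\|_2^2\le\frac{\epsilon^\alpha}{1-\alpha}.
\end{equation}

(2) By H\"older's inequality,
\[
\|X_t\|_{2\alpha}^2\le\|X_tG^{(\alpha-1)/2}\|_2^2\ \|G^{(1-\alpha)/2}\|_{2/\beta}^2 .
\]
The last factor equals $(\Tr G^\alpha)^\beta\le\epsilon^{1-\alpha}$. Together with \eqref{eq:tel} and $1-\alpha\ge\beta/2$, this gives
\begin{equation}\label{eq:sq}
\sum_t\E\,\|X_t\|_{2\alpha}^2\le2\epsilon/\beta .
\end{equation}

(3) Let $Y_t=A_t^{1/2}+A_{t-1}^{1/2}$. Then $A_t-A_{t-1}=\frac12(X_tY_t+Y_tX_t)$ and $Y_t^2\le2(A_t+A_{t-1})$. For every $\lambda>0$, it follows that
\[
\pm(A_t-A_{t-1})\le\tfrac\lambda2X_t^2+\tfrac1\lambda(A_t+A_{t-1}).
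\]
Hence $\pm(P_t-P_{t-1})\le R_t$, where
\[
R_t=\tfrac\lambda2\,\tau^{-\beta/2}X_t^2\,\tau^{-\beta/2}+\tfrac1\lambda(P_t+P_{t-1}).
\]
By Lemma~\ref{lem:phi}(a) and (b), and since $2^\beta\le2$,
\[
\Phi_\tau(R_t)\le\lambda\|X_t\|_{2\alpha}^2+4\epsilon/\lambda .
\]
Average over $t$, use \eqref{eq:sq}, and choose $\lambda=\sqrt{2\beta n}$. The average is at most $4\sqrt2\,\epsilon/\sqrt{\beta n}\le6\epsilon/\sqrt{\beta n}$.

\end{document}
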